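# Minimax exponents for transporting causal effects through discrete mediators with many covariate strata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far prior knowledge can improve the estimation of an average treatment effect transported through discrete mediators. The covariates form $k$ strata, and the conditional effect depends on a known modifier with a fixed number of levels. Nuisance parameters vary freely across strata, subject to positivity, except that the source law of treatment and mediators lies in a known family. For every family we prove a mean squared error lower bound of order $\min\{1,\,1/n+k^{D-1}/n^D\}$. The integer $D$ is determined by the number of units needed to estimate inverse probability weights without bias, up to a common factor. The bound is attained for every log-linear family. It persists when the two populations are known to have the same covariate distribution. The exponent depends on the combinatorial structure of the mediator model. For two randomized trials and $J\ge2$ binary intermediate variables with pairwise interactions along a graph with at least one edge, the minimax rate has $D=9$ if and only if the graph is 3-colorable. For the complete graph, it has $D=2J+3$ if and only if a Hadamard matrix of order $J+1$ exists.

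## 1 Introduction

A treatment can have different effects in two populations because it moves intermediate variables differently in each. The target effect can still be identified by combining the outcome regression of the source with the mediator distribution of the target (Rudolph and van der Laan, 2017). Extending Rudolph et al. (2025), Zhang et al. (2026) showed that the asymptotic variance can be reduced when a known summary $V$ accounts for all covariate differences between the populations. They also proposed a collaborative estimator for unknown $V$. Both proposals concern the constant in a root-$n$ limit and rely on consistent nuisance estimation. We ask which kinds of prior knowledge improve the *rate* when there are too many covariate strata for the nuisance parameters to be learned.

This regime goes back to Neyman and Scott (1948), and Robins and Ritov (1997) showed that knowledge of an ancillary design mechanism can be decisive in it. The closest work is Zeng et al. (2024). For a binary treatment, $k$ strata and no mediators, they showed that a homogeneous effect can be estimated with mean squared error of order $1/n+k/n^2$. Gao and Han (2020) and Kennedy et al. (2024) obtained related rates for continuous covariates, also based on pairs of units. Work on panel data constructs moment conditions that remove stratum effects (Chamberlain, 1992; Bonhomme, 2012). Skinner and D'Arrigo (2011) and Arkhangelsky and Imbens (2024) remove such effects from weights by conditioning on sufficient statistics. To our knowledge, it has not been determined how the minimax exponent depends on a model for the within-stratum design.

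We answer this question for transport with discrete mediators, assuming positivity and a fixed number of effect-modifier levels. To any model for the source law of treatment and mediators we attach an integer $c$, its weighting degree. We set $D=c+1$ if the target is randomized with known probability, and $D=c+2$ otherwise. Our first result is that no estimator has worst-case mean squared error of smaller order than $\min\{1,1/n+k^{D-1}/n^D\}$, even when $V$ is known. Our second is an estimator that attains this order for every log-linear model without using $V$. Our third is the evaluation of $c$ in specific models, where it involves clique sizes, graph colorings, Hadamard matrices and covering arrays. It can stay bounded while the number of mediators and parameters grows.

The lower bound uses priors with matching moments, as in Lepski et al. (1999) and Wu and Yang (2016). The new step shows that any moment restriction that distinguishes values of the effect, however nonlinear in the outcomes, yields unbiased inverse weights. For the examples we adapt the orthogonal array bounds of Rao (1947) and Delsarte (1973), standard constructions (Hedayat et al., 1999), and the link between four-row arrays and 3-colorings (Seroussi and Bshouty, 1988).

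Section 2 defines the model, Section 3 gives the lower bound, and Section 4 gives the estimator. Section 5 computes exponents, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal model and identification

### 2.1 Preliminaries on transport with mediators

We observe $n$ independent copies of $O=(S,W,A,X,S\times Y)$. Here $S=1$ marks the source and $S=0$ the target, $W$ is the baseline covariate, $A\in\{0,1\}$ is the treatment, and $Y\in[0,1]$ is the outcome. The vector $X=(Z,M)$ collects the intermediate confounders $Z$, which may be absent, and the mediators $M$. It ranges over a finite product set $\mathcal X$ with $K$ elements, and the first mediator $M_1$ has at least two levels. We call $T=(A,X)\in\mathcal T=\{0,1\}\times\mathcal X$ the *type* of a unit.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $m(a,w,x)$ | $\mathsf E(Y\mid A=a,W=w,X=x,S=1)$ |
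| $p_X(x\mid a,w)$ | $\mathsf P(X=x\mid A=a,W=w,S=0)$ |
| $e_S(w)$ | $\mathsf P(S=1\mid W=w)$ |
| $e_A(w)$ | $\mathsf P(A=1\mid W=w,S=0)$ |
| $\rho_j(w)$ | Source mechanism, $\mathsf P(T=j\mid W=w,S=1)$ |

The parameter of interest is
$$
\theta=\mathsf E\{f(W)\mid S=0\},\qquad f(w)=\sum_{a,x}(2a-1)\,m(a,w,x)\,p_X(x\mid a,w).
$$
It equals $\mathsf E\{Y(1)-Y(0)\mid S=0\}$ under positivity, exchangeability of treatment given $W$ in the target, and equality of the outcome regressions in the two populations (Zhang et al., 2026, Section 2.2).

That paper has two further restrictions. Its structural model implies $Z\perp S\mid A,W$, and its first estimator assumes $S\perp W\mid V$ for a known $V=V(W)$. Our estimator needs neither.

### 2.2 Statistical model with many strata

Fix an integer $d\ge1$ and constants $\pi\in(0,1)$ and $0<\delta<\min\{1/(2K),1/d\}$.

**A1 (Strata and effect modifiers).** $W$ takes values in $\{1,\dots,k\}$. For a known map $H$ onto $\{1,\dots,d\}$, the effect $f(w)$ depends only on $H(w)$. Each level of $H(W)$ has probability at least $\delta$.

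**A2 (Selection and target treatment).** For every $w$, $\delta\le e_S(w)\le1-\delta$. Either the target is randomized, with $e_A\equiv\pi$ known, or it is only known that $\delta\le e_A(w)\le1-\delta$. We write $\iota=1$ in the first case and $\iota=2$ in the second.

**A3 (Model for the source mechanism).** For every $w$, $\rho(w)\in\mathcal Q$. Here $\mathcal Q$ is a known nonempty set of laws on $\mathcal T$, each giving every type probability at least $\delta$.

The case $d=1$ is a homogeneous effect. The stratum probabilities are otherwise unrestricted. Define
$$
\mathfrak M=\inf_{\hat\theta}\ \sup_{\mathsf P\text{ satisfying A1–A3}}\mathsf E(\hat\theta-\theta)^2,
\qquad
R_D=\min\Big\{1,\ \frac1n+\frac{k^{D-1}}{n^D}\Big\}.
$$
The constants $C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $\mathcal X,d,\delta,\pi$ and $\mathcal Q$, but not on $n$, $k$ or $H$.

For $D\ge2$, we have $R_D\to0$ as $n\to\infty$ exactly when $k=o(n^{D/(D-1)})$. Also $R_D\le2R_{D+1}$, and $R_{D+1}/R_D\to\infty$ along $k\asymp n^{1+1/D}$. Different values of $D$ therefore give different rates.

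## 3 Preliminary theory for estimation

In a small stratum the inverse probabilities $1/\rho_j(w)$ cannot be estimated consistently. Under A1 it is enough to estimate them without bias up to a factor common to all types, because such a factor only reweights the strata.

**Definition 1 (Weighting degree).** The family $\mathcal Q$ *admits $s$-unit weights* if there are functions $G_j:\mathcal T^{s-1}\to\mathbb R$ and a function $\Omega$ on $\mathcal Q$, not identically zero, such that
$$
\rho_j\,\mathsf E_\rho\, G_j(T_2,\dots,T_s)=\Omega(\rho)\qquad\text{for all }j\in\mathcal T,\ \rho\in\mathcal Q, \tag{1}
$$
where $T_2,\dots,T_s$ are independent draws from $\rho$. The weights are *positive* if $\inf_{\mathcal Q}\Omega>0$. The *weighting degree* $c(\mathcal Q)$ is the least $s\ge1$ for which $s$-unit weights exist.

This is a variant of the degree of an estimable function (Halmos, 1946). Equivalently, for each $j$, $\Omega$ is $\rho_j$ times a homogeneous polynomial of degree $s-1$ in $\rho$. A known mechanism has degree one. The choice $\Omega=\prod_j\rho_j$ gives positive $2K$-unit weights for every family.

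**Theorem 1 (Lower bound for every source model).** *Under A1–A3, $\mathfrak M\gtrsim R_D$ with $D=c(\mathcal Q)+\iota$.*

*The bound remains valid if $Y$ is binary, the law of $W$ is a suitable known law, and $S$ is a fair coin independent of $W$. In addition, either one of the following may be imposed.*

*(a) In the target, given $(A,W)$, the coordinates of $X$ are independent and all except $M_1$ are uniform.*

*(b) $Z\perp S\mid A,W$, provided that $\iota=1$ and all members of $\mathcal Q$ have the same treatment probability.*

The proof is in Appendix A.1. Since $S\perp W$ implies $S\perp W\mid V$ for every $V$, the bound covers estimators that know $V$ or the selection score itself. Part (a) allows graphical restrictions on the target. Part (b) covers two randomized trials with a shared law for the intermediate confounders.

**Remark 1.** The efficient influence function in Theorem 1 of Zhang et al. (2026) has a conditional mean given $(S=1,W,A,X)$ that does not depend on $(A,X)$. It is thus orthogonal to all scores for $\rho$, and a model for $\rho$ does not lower its variance bound. Knowledge of $V$ does lower that bound. For the exponents computed below, these roles are reversed.

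## 4 Proposed estimator

### 4.1 An unbiased estimating function for groups of units

Suppose that $\mathcal Q$ admits positive $s$-unit weights, and put $D=s+\iota$. For $D$ units from one stratum, define
$$
\kappa=\prod_{i=1}^{s}S_i\prod_{i=s+1}^{D}(1-S_i)\times(A_{s+1}-\tilde A)\,\mathbf 1\{T_{s+1}=T_1\}\,G_{T_1}(T_2,\dots,T_s),
$$
where $\tilde A=\pi$ if $\iota=1$ and $\tilde A=A_{s+2}$ if $\iota=2$. Unit 1 supplies an outcome, and units $2,\dots,s$ supply its inverse weight. The target units supply the mediator distribution.

**Lemma 1 (Unbiasedness).** *Under A2 and A3, for $D$ independent units from stratum $w$,*
$$
\mathsf E(\kappa Y_1)=\omega(w)f(w),\qquad \mathsf E(\kappa A_1)=\omega(w),
$$
*where $\omega=e_S^{\,s}(1-e_S)^\iota e_A(1-e_A)\,\Omega(\rho)$ is bounded below by a constant $\omega_0>0$.*

### 4.2 Estimation of $\theta$

**Step 1.** Within each stratum, divide the observations in order of their indices into groups of $D$. Leave out any remainder.

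**Step 2.** For each level $i$ of $H$, let $\hat f_i=\sum\kappa Y_1/\sum\kappa A_1$, summing over the groups at that level. Truncate to $[-1,1]$, and set $\hat f_i=0$ if the denominator is zero.

**Step 3.** Let $\hat\theta$ be the average of $\hat f_{H(W)}$ over all target units, or zero if there are none.

**Theorem 2 (Upper bound).** *Assume A1–A3 and that $\mathcal Q$ admits positive $s$-unit weights. Then $\mathsf E(\hat\theta-\theta)^2\lesssim R_{s+\iota}$ uniformly over the model. If $s=c(\mathcal Q)$, then $\mathfrak M\asymp R_{c(\mathcal Q)+\iota}$.*

Both results are proved in Appendix A.2.

**Remark 2.** Suppose that $\mathcal Q$ is a real-analytic image of a connected open parameter set, such as a parameter region of a directed graphical model. By analytic continuation, every nonempty open subset has the same weighting degree. The corresponding $\Omega$ vanishes only on a null set. Near any other parameter it is positive, after a change of sign if necessary. Theorems 1 and 2 therefore match when $\mathcal Q$ is restricted to a sufficiently small neighborhood of almost any parameter.

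## 5 Application to models for the mediators

Throughout this section, A1–A3 hold, and each family is restricted to laws with $\min_j\rho_j\ge\delta$. Proofs are in Appendices A.3–A.6.

### 5.1 Log-linear models

Let $\mathcal L$ be a linear space of functions on a finite set, containing the constants. Its log-linear model consists of the laws
$$
p_u(x)=e^{u(x)}/\Lambda(u),\qquad \Lambda(u)=\sum_y e^{u(y)},\qquad u\in\mathcal L .
$$
An *array* is a list of rows $x_1,\dots,x_s$ from the set. Its *statistic* is the linear functional $b(u)=\sum_iu(x_i)$ on $\mathcal L$. The array is *complete* if every element of the set is a row of some array with the same statistic. Let $c^*(\mathcal L)$ be the least number of rows of a complete array.

**Theorem 3 (Exact rate for log-linear models).** *Let $\mathcal Q$ be the log-linear model of any such space $\mathcal L$ on $\mathcal T$. Then $c(\mathcal Q)=c^*(\mathcal L)$, and*
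$$
\mathfrak M\asymp R_D,\qquad D=c^*(\mathcal L)+\iota .
$$
*Uniformly consistent estimation is possible if and only if $k=o(n^{D/(D-1)})$. Neither conclusion changes if $S\perp W\mid V$ is assumed for a known $V$.*

The structural model of Zhang et al. (2026) leaves the source mechanism unrestricted.

**Corollary 1.** *For an unrestricted source mechanism, $\mathfrak M\asymp R_{2K+\iota}$. This remains true under the joint assumptions that $S\perp W$, that $Z\perp S\mid A,W$, and that source treatment is assigned by a fair coin.*

### 5.2 Undirected models within treatment arms

Now let $\mathcal L$ be a space on $\mathcal X$ containing the constants and a nonconstant function. Let $\mathcal Q$ specify that $X$ given $A=a$ has law $p_{u_a}$, with separate parameters $u_0,u_1\in\mathcal L$. Source treatment is either assigned by a fair coin or has an unrestricted probability. All results below hold for both versions.

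Call an array *dominating* if $\sum_iu(x_i)\ge\max_xu(x)$ for every nonnegative $u\in\mathcal L$. Let $c_*(\mathcal L)$ be the least number of rows of a dominating array.

**Lemma 2.** *For these families, $R_{2c_*(\mathcal L)+\iota}\lesssim\mathfrak M\lesssim R_{2c^*(\mathcal L)+\iota}$.*

**Theorem 4 (Interaction graphs).** *Let $\mathcal G$ be a graph on the $J$ coordinates of $X$.*

*(i) Suppose that each coordinate has $q$ levels and $\mathcal L$ is spanned by the functions of the cliques of $\mathcal G$. If $\mathcal G$ has clique number $r$ and chromatic number $\chi$, then*
$$
R_{2q^r+\iota}\lesssim\mathfrak M\lesssim R_{2q^\chi+\iota}.
$$
*In particular, $\mathfrak M\asymp R_{2q^r+\iota}$ for chordal and for bipartite graphs.*

*(ii) Suppose that $\mathcal X=\{-1,1\}^J$, that $\mathcal G$ has an edge, and that $\mathcal L$ is spanned by the constant, the coordinates, and the products along edges. If $\mathcal G$ is 3-colorable, then $\mathfrak M\asymp R_{8+\iota}$. Otherwise $\mathfrak M\gtrsim R_{10+\iota}$.*

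*(iii) In the setting of (ii), let $\mathcal G$ be complete. If a Hadamard matrix of order $J+1$ exists, then $\mathfrak M\asymp R_{2J+2+\iota}$. Otherwise $\mathfrak M\gtrsim R_{2J+4+\iota}$. In both cases $\mathfrak M\lesssim R_{4J+\iota}$.*

A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns. By (iii), the Hadamard conjecture is equivalent to the statement that $\mathfrak M\asymp R_{2J+2+\iota}$ whenever $4$ divides $J+1$.

By (ii) and the NP-completeness of 3-colorability (Garey et al., 1976), computing the minimax exponent from the graph is NP-hard. Part (ii) also shows that a complete bipartite graph has the same exponent as a single edge, although its number of parameters can be quadratic in $J$.

**Table 2.** Two randomized trials with seven binary intermediate variables.

| Source model within each arm | $D$ | Uniform consistency is possible if and only if |
|---|---|---|
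| Unrestricted | 257 | $k=o(n^{257/256})$ |
| All pairwise interactions | 17 | $k=o(n^{17/16})$ |
| Markov chain, or pairwise cycle | 9 | $k=o(n^{9/8})$ |
| Independent coordinates | 5 | $k=o(n^{5/4})$ |
| A single known law | 2 | $k=o(n^2)$ |

### 5.3 Selection diagrams with several mediators

The next model is a multivariate version of the diagram of Zhang et al. (2026). Given $(S,W,A)$, the confounders $Z_1,\dots,Z_J$ are independent and binary. Given also $Z$, the mediators $M_1,\dots,M_L$ are independent and binary, and $M_l$ depends on $Z$ only through a known subvector $Z_{F_l}$.

Let $N$ be the least number of rows in a binary array with $J$ columns such that, for every $l$, every pattern on $F_l$ occurs at least twice. This is a covering array number.

**Theorem 5 (Directed models).** *For this source model,*
$$
R_{2N+\iota}\lesssim\mathfrak M\lesssim R_{2N+4+\iota}.
$$
*The lower bound holds even if the target follows the same diagram, $S\perp W$, and $Z\perp S\mid A,W$. If there is one mediator for each pair among $J\ge2$ confounders, then $\log_2J\le N\le C_0\log J$ for an absolute constant $C_0$.*

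The logarithmic size of such arrays is classical (Kleitman and Spencer, 1973). Here it gives a value of $D$ of order $\log J$, compared with order $J$ for the undirected pairwise model.

## 6 Discussion

With many strata and a log-linear source model, knowing the covariates that separate the populations can improve the minimax risk by at most a constant factor. A model for the source mediators can improve it polynomially in $n$.

The upper bound uses A1, which Zhang et al. (2026) do not assume, and it uses exact ties in $W$. Its constant can grow quickly with $D$, so the results concern exponents and do not predict performance at moderate sample sizes. Theorem 5 leaves a gap of at most four in $D$. We have also not determined the exact exponent for general selection diagrams that restrict the target mediator mechanism and share the law of $Z$ at the same time.

## References

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies*, 91.

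Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10.

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays: Theory and Applications*. Springer.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52.

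Kleitman, D. J. and Spencer, J. (1973). Families of $k$-independent sets. *Discrete Mathematics*, 6.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16.

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Rudolph, K. E. and van der Laan, M. J. (2017). Robust estimation of encouragement design intervention effects transported across sites. *Journal of the Royal Statistical Society, Series B*, 79.

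Rudolph, K. E., Williams, N., Stuart, E. A. and Díaz, I. (2025). Improving efficiency in transporting average treatment effects. *Biometrika*. arXiv:2304.00117.

Seroussi, G. and Bshouty, N. H. (1988). Vector sets for exhaustive testing of logic circuits. *IEEE Transactions on Information Theory*, 34.

Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. *Biometrika*, 98.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, X., Rudolph, K. E., Pike, J. R., Liu, R., Santacatterina, M. and Díaz, I. (2026). More efficient transportation of causal effects using mediators. arXiv preprint, October 2026.

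## A Appendix

### A.1 Lower bound (Theorem 1)

Write $c=c(\mathcal Q)$ and $D=c+\iota$.

**Step 1: laws for one stratum.** Let $\zeta:\mathcal X\to[-1,1]$ depend only on the first mediator, vanish nowhere, and sum to zero over that mediator's levels. It then takes both signs. Put $\pi_1=\pi$ and $\pi_0=1-\pi$, and let $K_M$ be the number of values of $M$.

For $\eta=(\rho,t,\mu)\in\Theta=\mathcal Q\times I\times(-\tfrac14,\tfrac14)^{\mathcal T}$, define a law $P_\eta$ as follows. The indicator $S$ is a fair coin. Given $S=1$, the type has law $\rho$, and $Y$ given $T=j$ is Bernoulli$(\tfrac12+\mu_j)$. Given $S=0$, the type has the law $\nu$ below.

| Case | $\nu_{a,x}$ | $I$ |
|---|---|---|
| (a), $\iota=1$ | $\pi_a\{1/K+t\zeta(x)\}$ | $(-\delta,\delta)$ |
| (b), $\iota=1$ | $\pi_a\{\rho(z\mid a)/K_M+t\zeta(x)\}$ | $(-\delta,\delta)$ |
| (a), $\iota=2$ | $\{t^a(1-t)^{1-a}+\zeta(x)/4\}/K$ | $(1/3,2/3)$ |

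Each $\nu$ is a strictly positive law satisfying A2 and the indicated restriction. In the last case $e_A=t$. Two properties will be used.

*Property 1.* Each $\nu_j$ is a linear combination, with constant coefficients, of $t$ and the coordinates of $\rho$. This uses $\sum_j\rho_j=1$ and, in case (b), the fixed source treatment probability.

Let $f(\eta)$ be the effect under $P_\eta$. Put $\Phi=f$ if $\iota=1$ and $\Phi=t(1-t)f$ if $\iota=2$. Then $\Phi=\sum_j\phi_j\mu_j$. For $\iota=1$, $\phi_{a,x}=(2a-1)\nu_{a,x}/\pi_a$. For $\iota=2$,
$$
\phi_{1,x}=(1-t)\{t+\zeta(x)/4\}/K,\qquad \phi_{0,x}=-t\{1-t+\zeta(x)/4\}/K .
$$

*Property 2.* For fixed $\rho$, the $\phi_j$ are polynomials in $t$ of degree exactly $\iota$. They have no zero in $I$ and no common root. Their leading coefficients $\ell_j\ne0$ do not depend on $\rho$.

For $\iota=1$, there is no common root because values of $\zeta$ with opposite signs give roots with opposite signs. For $\iota=2$, the only common root of the $\phi_{1,x}$ is $t=1$, where $\phi_{0,x}\ne0$.

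**Step 2: $D-1$ units give no moment restriction specific to $f=0$.** Let $\mathcal F$ be the finite-dimensional space of functions on $\Theta$ that are expectations of statistics of $D-1$ independent draws from $P_\eta$.

**Lemma 3.** *If $F\in\mathcal F$ vanishes wherever $f=0$, then $F$ vanishes on $\Theta$.*

*Proof.* By Property 1,
$$
F=\sum_{i=0}^{D-1}t^iF_i(\rho,\mu),
$$
where $F_i$ is a linear combination of products of $D-1-i$ factors from $\{\rho_j,\ \rho_j\mu_j:j\in\mathcal T\}$. For fixed $\rho$, regard $F$ as a polynomial in $(t,\mu)$.

Fix $\rho$ and a type $j_0$, and substitute $\mu_{j_0}=-\sum_{j\ne j_0}\phi_j\mu_j/\phi_{j_0}$ into $F$. The resulting rational function vanishes on an open set, so it is zero. Hence $\Phi$ divides $F$ in $\mathbb R(t)[\mu]$. The $\phi_j$ have no common factor, so by Gauss's lemma $\Phi$ divides $F$ in $\mathbb R[t,\mu]$.

Suppose that $F$ is not identically zero. Let $e$ be the largest index for which $F_e$ is not identically zero on $\mathcal Q\times\mathbb R^{\mathcal T}$. Compare leading coefficients in $t$ at any $\rho$ with $F_e(\rho,\cdot)\ne0$. This shows that $e\ge\iota$ and that $\ell(\mu)=\sum_j\ell_j\mu_j$ divides $F_e(\rho,\cdot)$. The divisibility is trivial at every other $\rho$.

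The products in $F_e$ have $D-1-e\le c-1$ factors. Multiplying by a power of $\sum_j\rho_j=1$, we may assume that they have exactly $c-1$. If $c=1$, then $F_e$ is a nonzero constant divisible by $\ell$, which is impossible.

If $c\ge2$, let $r\ge1$ be the largest integer such that $\ell^r$ divides $F_e(\rho,\cdot)$ for all $\rho\in\mathcal Q$. Write $F_e=\ell^rU$. By maximality, there are $\rho^*\in\mathcal Q$ and $\mu^*\in\mathbb R^{\mathcal T}$ with $\ell(\mu^*)=0$ and $U(\rho^*,\mu^*)\ne0$. Put $\Omega(\rho)=U(\rho,\mu^*)$. For every $j$,
$$
r!\,\ell_j^{\,r}\,\Omega(\rho)=\frac{\partial^rF_e}{\partial\mu_j^r}(\rho,\mu^*).
$$
A product survives this differentiation only if it contains the factor $\rho_j\mu_j$. The right side is therefore $\rho_j$ times a homogeneous polynomial of degree $c-2$ in $\rho$. Since $\ell_j\ne0$ and $\Omega(\rho^*)\ne0$, the family admits $(c-1)$-unit weights. This contradicts the definition of $c$. ∎

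**Step 3: matching priors.** By Lemma 3, the evaluations at points with $f=0$ span the dual space of $\mathcal F$. Choose such points $\eta_1,\dots,\eta_B$ whose evaluations form a basis. Obtain $\eta_i(\varepsilon)$ by adding $\varepsilon$ to every $\mu_{1,x}$, so that $f\{\eta_i(\varepsilon)\}=\varepsilon$.

For small $\varepsilon$, these points remain in $\Theta$ and their evaluations remain a basis. There are thus unique coefficients $\alpha_i(\varepsilon)$ with
$$
\sum_{i=1}^B\alpha_i(\varepsilon)F\{\eta_i(\varepsilon)\}=\frac1B\sum_{i=1}^BF(\eta_i)\qquad\text{for all }F\in\mathcal F. \tag{2}
$$
By Cramer's rule they are smooth near zero, with $\alpha_i(0)=1/B$. They sum to one because $1\in\mathcal F$. Hence, for $|\varepsilon|\le\varepsilon_0$, they define a prior $\Pi_\varepsilon$ with all weights at least $1/(2B)$. This construction does not depend on $n$ or $k$.

Let $Q_{\varepsilon,b}=\sum_i\alpha_i(\varepsilon)P_{\eta_i(\varepsilon)}^{\otimes b}$. By (2), $Q_{\varepsilon,b}=Q_{0,b}$ for $b<D$. For $b\ge D$, revealing the index $i$ can only increase the Kullback–Leibler divergence, so
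$$
\mathrm{KL}(Q_{0,b},Q_{\varepsilon,b})\le \mathrm{KL}\{\alpha(0),\alpha(\varepsilon)\}+b\max_i\mathrm{KL}(P_{\eta_i},P_{\eta_i(\varepsilon)})\le Cb\varepsilon^2. \tag{3}
$$

**Step 4: testing.** Give each level of $H$ probability $1/d$, spread uniformly over its strata. Let $\mathcal W$ be the set of strata in a largest level. Each $w\in\mathcal W$ has probability $p_w\le1/k$. Draw the parameters of these strata independently from $\Pi_\varepsilon$, and use $\eta_1$ in all other strata. Every resulting law satisfies A1–A3 and the stated restrictions, and has $\theta=\varepsilon/d$.

Let $n_w$ be the number of observations in stratum $w$. Given the stratum labels, the strata are independent under each mixture. By (3), the divergence between the mixtures for $0$ and $\varepsilon$ is at most
$$
C\varepsilon^2\sum_{w\in\mathcal W}\mathsf E\big[n_w\mathbf 1\{n_w\ge D\}\big]\le C\varepsilon^2\min\Big\{n,\frac{n^D}{k^{D-1}}\Big\}.
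$$
The second bound in the minimum uses $b\,\mathbf 1\{b\ge D\}\le D\binom bD$ and $D\,\mathsf E\binom{n_w}{D}\le(np_w)^D$.

Take $\varepsilon^2$ to be a sufficiently small constant multiple of $R_D$. Then $\varepsilon\le\varepsilon_0$ and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument, applied to the mixtures, bounds the maximal risk of any estimator below by $\varepsilon^2/(16d^2)$. ∎

### A.2 Risk of the estimator (Lemma 1 and Theorem 2)

*Proof of Lemma 1.* The required pattern of population indicators has probability $e_S^{\,s}(1-e_S)^\iota$. Given this pattern, for $j=(a,x)$,
$$
\mathsf E\big[(A_{s+1}-\tilde A)\mathbf 1\{T_{s+1}=j\}\big]=(2a-1)\,e_A(1-e_A)\,p_X(x\mid a,w).
$$
By (1), again given the pattern,
$$
\mathsf E\big[\mathbf 1\{T_1=j\}Y_1G_j(T_2,\dots,T_s)\big]=\Omega\{\rho(w)\}\,m(a,w,x).
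$$
Multiplying and summing over $j$ gives the first identity. Replacing $Y_1$ by $A_1$ replaces $m(a,w,x)$ by $a$, and hence $f(w)$ by $1$. ∎

*Proof of Theorem 2.* Fix a level $i$ of $H$, with effect $f_i$, and let $g$ be its number of groups. Given all stratum labels, the groups are independent, and $\kappa$ is bounded. By Lemma 1, $\sum\kappa(Y_1-f_iA_1)$ has mean zero and $\sum\kappa A_1$ has mean at least $\omega_0g$. Both have variance at most $Cg$.

For $g\ge1$, Chebyshev's inequality shows that the denominator is below $\omega_0g/2$ with probability at most $C/g$. The complementary event contributes at most $C/g$ to the mean squared error. Since $|\hat f_i-f_i|\le2$ always,
$$
\mathsf E(\hat f_i-f_i)^2\le C\,\mathsf E\frac1{1+g}.
$$

The count $g$ is nondecreasing in the sample size. Replace $n$ by an independent Poisson$(n/2)$ variable, which exceeds $n$ with probability at most $2/n$. This gives
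$$
\mathsf E\frac1{1+g}\le\frac2n+\mathsf E\frac1{1+g'},\qquad g'=\sum_{w:H(w)=i}\lfloor n'_w/D\rfloor ,
$$
where the $n'_w$ are independent Poisson variables with means $v_w$, and $\sum_wv_w\ge n\delta/2$.

For a Poisson variable $P$ with mean $v$,
$$
\mathsf E\lfloor P/D\rfloor\gtrsim\min(v,v^D),\qquad \operatorname{Var}\lfloor P/D\rfloor\lesssim\min(v,v^D).
$$
For $v\le1$, the mean is at least $\mathsf P(P=D)$, and the second moment is at most $v^D\sum_bb^2/b!$. For $v>1$, note that $\lfloor P/D\rfloor$ is within one of $P/D$. Its variance is thus at most $2v+2$. Its mean is at least both $v/D-1$ and the positive constant $\mathsf P\{\mathrm{Poisson}(1)\ge D\}$.

Chebyshev's inequality now gives $\mathsf E(1+g')^{-1}\lesssim1/\Psi$, where $\Psi=\sum_w\min(v_w,v_w^D)$. Either the strata with $v_w>1$ or those with $v_w\le1$ have total mean at least $n\delta/4$. In the first case $\Psi\ge n\delta/4$. In the second, convexity gives $\Psi\ge(n\delta/4)^D/k^{D-1}$. Hence $\mathsf E(\hat f_i-f_i)^2\lesssim R_D$.

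Finally, $|\hat\theta-\theta|\le\sum_i|\hat f_i-f_i|+|\bar f-\theta|$, where $\bar f$ is the average of $f(W)$ over the target units, or zero if there are none. Since $\mathsf P(S=0)\ge\delta$, we have $\mathsf E(\bar f-\theta)^2\lesssim1/n$. ∎

### A.3 Log-linear models (Theorem 3 and Corollary 1)

*Proof of Theorem 3.* Take a complete array with $s$ rows and statistic $b$. For each $j$, let $\mathcal A_j$ be the set of $(j_2,\dots,j_s)$ such that $(j,j_2,\dots,j_s)$ has statistic $b$. This set is nonempty by completeness. Every sequence with statistic $b$ has the same probability,
$$
\Omega=e^{b(u)}/\Lambda(u)^s\ge\delta^s .
$$
Thus $G_j=\mathbf 1_{\mathcal A_j}/|\mathcal A_j|$ defines positive $s$-unit weights.

Conversely, suppose that (1) holds. For each $j$, it expresses $\Lambda(u)^s\Omega$ as a linear combination of functions $e^{b(u)}$, where $b$ ranges over the statistics of $s$-row arrays containing $j$. Since $\delta<1/(2K)$, the admissible $u$ include a neighborhood of zero. Exponentials of distinct linear functionals are linearly independent there, so the coefficients do not depend on $j$. Some coefficient is nonzero, and its statistic is that of a complete array.

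Hence $c(\mathcal Q)=c^*(\mathcal L)$, and Theorems 1 and 2 give the remaining claims. ∎

*Proof of Corollary 1.* The upper bound follows from $\Omega=\prod_j\rho_j$.

For the lower bound, use the subfamily in which $(A,Z)$ is uniform. It contains a relatively open subset of the affine space defined by that constraint. On this space, the $2K$ functions $\rho_j$ are nonconstant, affine and pairwise nonproportional. By (1), each divides the nonzero polynomial $\Omega$, whose degree is at most $s$. Hence $s\ge2K$. Apply Theorem 1(a) to this subfamily. In both populations $Z$ is uniform given $(A,W)$, so $Z\perp S\mid A,W$. ∎

### A.4 Separate models in the two arms (Lemma 2)

*Upper bound.* Suppose that a family of laws $p$ on $\mathcal X$ has positive $s$-unit weights $G_x$, with common factor $\Omega(p)$. Fix $x_0\in\mathcal X$. For the type $(a,x)$, take $2s-1$ further units. Require the first $s-1$ to have treatment $a$ and the last $s$ to have treatment $1-a$, and give weight zero otherwise. Apply $G_x$ to the first batch. Multiply by the indicator that the first unit of the second batch has $X=x_0$, and by $G_{x_0}$ applied to the rest of that batch.

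This gives positive $2s$-unit weights on $\mathcal T$, with common factor
$$
\{\rho(A=0)\rho(A=1)\}^s\,\Omega\{\rho(\cdot\mid0)\}\,\Omega\{\rho(\cdot\mid1)\}. \tag{4}
$$
The construction in Appendix A.3 allows $s=c^*(\mathcal L)$, and Theorem 2 applies.

*Lower bound.* Suppose that $\mathcal Q$ admits $s$-unit weights. By analyticity, (1) extends to all parameter values. If the treatment probability is free, fix it at a value in $(0,1)$ for which $\Omega$ is not identically zero.

Let $\mathcal R_i$ be the span of the products of $i$ functions $u\mapsto p_u(x)$. These spaces increase with $i$ because $\sum_xp_u(x)=1$. Let $\mathcal B$ be the subspace of those $h\in\mathcal R_s$ for which $h(u)/\min_xp_u(x)$ is bounded on $\mathcal L$.

We first show that a nonzero $h\in\mathcal B\cap\mathcal R_i$ forces $i\ge c_*(\mathcal L)$. Write $h=\sum_b\gamma_be^{b(u)}/\Lambda(u)^i$, with distinct statistics $b$ of $i$-row arrays and nonzero coefficients $\gamma_b$. For every $x$,
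$$
\Big|\sum_b\gamma_be^{b(u)}\Big|\le Ce^{u(x)}\Lambda(u)^{i-1}.
$$
Take $u$ for which the numbers $b(u)$ are distinct. Substitute $-vu$ for $u$ and let $v\to\infty$. Comparing exponential rates gives
$$
\min_bb(u)\ge u(x)+(i-1)\min_yu(y).
$$
By continuity, this holds for all $u\in\mathcal L$. A nonconstant $u$ excludes $i=0$. For $i\ge1$, the inequality shows that each $b$ is the statistic of a dominating array, which proves the claim.

By (1), $\Omega(u_0,u_1)$ lies in $\sum_i\mathcal R_i\otimes\mathcal R_{s-i}$, and $|\Omega|\le C\min_j\rho_j$. Every section of $\Omega$ in either argument therefore lies in $\mathcal B$, so $\Omega\in\mathcal B\otimes\mathcal B$.

Choose a basis of $\mathcal R_s$ that contains a basis of $\mathcal B$ and of each $\mathcal R_i$. To obtain one, extend a basis of $\mathcal R_{i-1}$ first by vectors from $\mathcal B\cap\mathcal R_i$ as far as possible, and then to all of $\mathcal R_i$. Give the vectors added at this stage degree $i$. The expansion of $\Omega$ in the product basis uses only pairs that have both members in $\mathcal B$ and total degree at most $s$. By the claim, $s\ge2c_*(\mathcal L)$. Theorem 1 completes the proof. ∎

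### A.5 Interaction graphs (Theorem 4)

By Lemma 2, it suffices to bound $c_*$ from below and $c^*$ from above. Suppose that an array has uniform margins on all the sets of coordinates that generate $\mathcal L$. Relabeling the levels within columns preserves these margins and can turn the first row into any given $x$. Such an array is therefore complete.

(i) The indicator of any pattern on a largest clique is a nonnegative member of $\mathcal L$. A dominating array must contain every such pattern, so $c_*\ge q^r$. Given a proper coloring with $\chi$ colors, list the $q^\chi$ rows that are constant on each color class. This array is uniform on every clique, so $c^*\le q^\chi$. Chordal and bipartite graphs have $\chi=r$.

(ii) Indicators of the patterns on an edge give $c_*\ge4$. Up to sign there are exactly three balanced $\pm1$ columns of length four, and they are mutually orthogonal. Assigning them according to a 3-coloring gives an array that is uniform on every vertex and edge, so $c^*\le4$.

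Conversely, suppose that $c_*=4$. In a dominating array with four rows, every edge shows each pattern once. The columns at its endpoints are then balanced and orthogonal. Their classes up to sign give a proper 3-coloring of the nonisolated vertices. Hence $c_*\ge5$ when $\mathcal G$ is not 3-colorable.

(iii) Take a dominating array with $s$ rows, and add a column of ones to obtain an $s\times(J+1)$ matrix $\mathbf X$. For $y\in\{-1,1\}^{J+1}$, the function $(y_0+\sum_iy_ix_i)^2$ is a nonnegative member of $\mathcal L$ with maximum $(J+1)^2$. Thus
$$
y^\top\mathbf X^\top\mathbf Xy\ge(J+1)^2 .
$$
The left side averages to $s(J+1)$ over $y$, so $s\ge J+1$. If $s=J+1$, equality holds for every $y$. The off-diagonal entries of $\mathbf X^\top\mathbf X$ then vanish, and $\mathbf X$ is a Hadamard matrix. Hence $c_*\ge J+2$ if no such matrix exists.

Conversely, take a Hadamard matrix of order $s\ge J+1$ and change row signs so that its first column consists of ones. Any $J$ other columns are balanced and orthogonal, and so are uniform on pairs. Thus $c^*\le s$. Sylvester's construction gives a Hadamard matrix for every power of two, and one such order lies in $[J+1,2J]$. ∎

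### A.6 Directed models (Theorem 5)

*Lower bound.* Use the subfamily in which $A,Z_1,\dots,Z_J$ are independent fair coins. Its parameters are
$$
\beta_{a,l,y}=\rho(M_l=1\mid A=a,Z_{F_l}=y),
$$
and they range over a set with nonempty interior. Under (1), $\Omega$ is a nonzero polynomial divisible by every $\rho_j$. It is therefore divisible by $\prod_{a,l,y}\beta_{a,l,y}(1-\beta_{a,l,y})$. Its lexicographically leading monomial has degree at least two in every parameter.

This monomial must occur in some product $\rho_{j_1}\cdots\rho_{j_s}$. The degree of that product in $\beta_{a,l,y}$ is the number of its types with $A=a$ and $Z_{F_l}=y$. Each arm therefore contributes at least $N$ types, so $s\ge2N$. Apply Theorem 1(a). Its target laws follow the diagram and make $Z$ uniform given $(A,W)$, as in the source.

*Upper bound.* Work in one arm, with law $p$ and mediator parameters $\beta_{l,y}$, and code all variables as $0$ or $1$. Take an array $z^1,\dots,z^N$ from the definition of $N$. For each $(l,y)$, choose two rows with pattern $y$ on $F_l$. Attach the requirement $M_l=0$ to one and $M_l=1$ to the other.

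For $x=(z,m)$, define an event $E_x$ for $N+1$ independent draws as follows. The first $N$ draws have confounder values $z^1,\dots,z^N$. They meet all attached requirements, except that for each $l$ the requirement $M_l=m_l$ for the pattern $z_{F_l}$ is dropped. The last draw has $Z=\mathbf 1-z$. Then
$$
p(x)\,\mathsf P(E_x)=\prod_{i=1}^Np(Z=z^i)\ \prod_{i=1}^Jp(Z_i=0)\,p(Z_i=1)\ \prod_{l,y}\beta_{l,y}(1-\beta_{l,y}).
$$
The right side does not depend on $x$ and is bounded away from zero. Thus $G_x=\mathbf 1_{E_x}$ gives positive $(N+2)$-unit weights in one arm. Construction (4) gives positive $(2N+4)$-unit weights for both arms, and Theorem 2 applies.

*All pairs.* The columns of the array must be distinct, so $2^N\ge J$. A uniformly random array with $s$ rows misses some pattern on some pair with probability at most $2J^2(3/4)^s$. This is below one for some $s=O(\log J)$. Duplicating the rows of an array that misses no pattern gives $N=O(\log J)$. ∎
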